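# Bayesian Factor Models with Dynamic Shrinkage in Large Portfolios: Posterior Contraction for Time-Varying Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Coulson, Matteson and Wells estimate time-varying correlation matrices with a factor model that combines dynamic shrinkage priors and factor stochastic volatility. For $n$ dates and a fixed number $N$ of assets, they state that the posterior of the time-averaged correlation matrix, restricted to a sieve, contracts at rate $n^{-1/(2+C_\theta)}$, where $C_\theta$ grows at least linearly in $N$. We study the same priors with no sieve and with growing $N$, assuming that the true states are bounded deterministic paths. We prove that the Frobenius error divided by $N$ is at most of order $\sqrt{\kappa k/n}+Nk/n$. Here $\kappa$ is the strength of the true latent factors and $k$ is the complexity of one path. For example, $k=(J+1)\log n$ if the coefficients jump at most $J$ times and the variances are constant. For bounded $\kappa$ and $N\le\sqrt{n/k}$, the rate does not depend on $N$. It is then minimax up to logarithms in this example with bounded $J$ and, after local averaging, for Hölder paths. The second term cannot be removed. For $\sqrt n\log n\le N\le n$, we construct uncorrelated returns with $O(\log n)$ common shifts in mean for which the error is at least of order $N/(n\log n)$ with probability bounded away from zero. At $N=n$ the posterior is inconsistent.

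**Keywords:** Bayesian time series, dynamic shrinkage prior, high-dimensional correlation matrix, multivariate factor stochastic volatility, posterior concentration

## 1 Introduction

The protection offered by a diversified portfolio depends on the correlations between its holdings, and these correlations change when markets come under stress. Coulson, Matteson and Wells (henceforth CMW) track them with a Bayesian model called DSP-MFSV CAPM. Its intercepts and market betas follow the Dynamic Shrinkage Prior (DSP) processes of Kowal et al. [2019]. Its errors follow a Multivariate Factor Stochastic Volatility (MFSV) process, as in Chib et al. [2006].

Theorem 1 of CMW states that, inside a sieve, the posterior of the time-averaged correlation matrix contracts in Frobenius norm at rate $n^{-1/(2+C_\theta)}$. In their proof, $C_\theta$ is the number of coordinates of the parameter. With $N$ assets and $r$ latent factors, the coordinates named in the theorem already number $(7+r)N+3r+3$. For a portfolio of 30 stocks, the exponent is therefore at most $1/248$. The theorem also does not say how large a portfolio can be relative to the sample, or whether the timing of a change in correlation is recovered.

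Other theory for time-varying covariance matrices also keeps the dimension fixed. Lan et al. [2020] prove contraction for Gaussian process priors. Hardcastle et al. [2026] obtain the Hölder rate, up to logarithms, for spline loadings. Their basis size is tuned to the smoothness, and their Frobenius bound uses compactly supported priors. The dimension grows in Pati et al. [2014], Chattopadhyay et al. [2024] and Kim and Lee [2026], but there the covariance matrix is static. Also in the static case, Ma and Liu [2021] show that many independent diffuse priors can overwhelm the data and inflate the loadings. We know of no contraction theorem for a factor stochastic volatility posterior with a growing number of series.

In this paper, we prove such a theorem for DSP-MFSV CAPM, when the true states are bounded deterministic paths of limited complexity. The bound is nonasymptotic, applies to the whole posterior, and controls averages over time windows as well as over the full sample. The number of assets no longer enters the exponent. With constant variances and a bounded number of coefficient jumps, for instance, the rate is $\sqrt{\log n/n}$ for every fixed $N$, and consistency holds whenever $N=o(n/\log n)$. We also prove a lower bound for this posterior. It shows that, for paths with at least a constant multiple of $\log n$ jumps, the term $Nk/n$ is sharp up to logarithms in the range given in Theorem 4.

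Several ingredients are borrowed. Combining prior mass with tests based on bounded functions goes back to Schwartz [1965], and its relative entropy form follows Barron [1998] and Zhang [2006]. Roll [1984] separates noise from a random walk through the covariance of successive differences. Todorov and Tauchen [2012] use cosines of returns to estimate Laplace transforms of volatility. Kotekal and Kundu [2023] exploit Gaussian noise to test against arbitrary variance sequences. We combine these ideas into tests that need no sieve, and then divide the relative entropy among the assets.

Section 2 gives the model, and Section 3 defines the correlation matrices and the loss. Section 4 states the results and outlines the argument. Section 5 concludes. All proofs are in the Appendix, and none uses the theorem of CMW.

## 2 Methodology

### 2.1 Notation and definitions

There are $n\ge3$ dates, $N\ge2$ assets and a fixed number $r\ge1$ of latent factors. We write $|\cdot|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy, and $\operatorname{ave}$ for an arithmetic mean over assets or pairs of assets.

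**Definition 1.** *A path $u\in\mathbb R^n$ has a jump at $t\ge2$ if $u_t\ne u_{t-1}$. Its roughness is $\mathcal D(u)=\sum_{t=2}^n(u_t-u_{t-1})^2$.*

### 2.2 Model

#### 2.2.1 Observation equation

The data $X$ consist of the excess market returns $x_t$ and the excess asset returns $y_{a,t}$. They satisfy

$$
\begin{gathered}
y_{a,t}=\alpha_{a,t}+\beta_{a,t}x_t+\Lambda_a'f_t+e^{\bar h_{a,t}/2}\epsilon_{a,t},\\
x_t=e^{h_{M,t}/2}\epsilon_{M,t},\qquad f_{j,t}=e^{\tilde h_{j,t}/2}\xi_{j,t}.
\end{gathered}\tag{1}
$$

Here $\Lambda_a'$ is row $a$ of the $N\times r$ matrix $\Lambda$, and all $\epsilon_{a,t},\epsilon_{M,t},\xi_{j,t}$ are independent standard normal variables. We call $\alpha_a,\beta_a$ the coefficient paths and $h_M,\tilde h_j,\bar h_a$ the log-variance paths.

#### 2.2.2 Priors

The prior $\Pi$ is that of CMW, completed by the initial conditions given here. Each coefficient path $u$ of asset $a$ satisfies

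$$
\begin{gathered}
u_t=u_{t-1}+e^{g_t/2}\omega_t,\qquad g_t=\mu+\phi(g_{t-1}-\mu)+\eta_t,\qquad u_0=0,\quad g_0=\mu,\\
\mu=\log(\tau_{a,0}^2\tau^2),\quad \tau_{a,0}\sim C^+(0,n^{-1/2}),\quad \tau\sim C^+(0,1),\quad \tfrac{\phi+1}2\sim \mathrm{Beta}(10,2).
\end{gathered}\tag{2}
$$

The $\omega_t$ are standard normal. The $\eta_t$ have the $Z(\frac12,\frac12,0,1)$ density $1/\{2\pi\cosh(\eta/2)\}$. The two coefficient paths of an asset share only $\tau_{a,0}$.

Each log-variance path is a stationary Gaussian AR(1) process with its own mean $\mu$, persistence $\phi$ and innovation variance $\sigma^2$, where $(\phi+1)/2\sim\mathrm{Beta}(10,3)$. For the market, $\mu\sim N(0,100)$ and $\sigma^2\sim \mathrm{Ga}(\frac12,\frac12)$. For the other paths, $\mu\sim N(0,10)$ and $\sigma\sim \mathrm{Ga}(\frac12,\frac12)$. The proofs are unchanged if this last prior is placed on $\sigma^2$. The loadings satisfy

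$$
\Lambda_{aj}\mid\tau_{aj}^2\sim N(0,\tau_{aj}^2),\qquad \tau_{aj}^2\mid\lambda_a^2\sim \mathrm{Ga}(0.1,0.05\lambda_a^2),\qquad \lambda_a^2\sim \mathrm{Ga}(1,1).
$$

Prior variables are otherwise independent, and $\theta$ denotes all of them.

The data are generated by (1) with fixed paths and loadings $\theta^*$, and $P_*$ denotes their law. Thus the states are part of the true parameter, as in the likelihood used in Proposition 9 of CMW. We write $\mathbb P$ and $\mathbb E$ for probability and expectation when $X\sim P_*$ and $\theta$ is then drawn from $\Pi(\cdot\mid X)$.

## 3 Estimation and summary of the correlation matrices

### 3.1 Construction of the covariance matrices

Given the states, the returns at date $t$ have covariance matrix

$$
\Sigma_t=e^{h_{M,t}}\beta_t\beta_t'+\Lambda\operatorname{diag}(e^{\tilde h_{j,t}})\Lambda'+\operatorname{diag}(e^{\bar h_{a,t}}).\tag{3}
$$

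Let $R_{\theta,t}$ be the corresponding correlation matrix, and let $R_\theta=n^{-1}\sum_tR_{\theta,t}$. The sampler of CMW reports a variant of (3) built from conditional posterior moments of $\alpha_t$ and $\beta_t$. Our results concern posterior draws of (3) itself.

### 3.2 Summary of correlation matrices

The score of CMW is the mean off-diagonal entry, $\operatorname{score}(R)=\operatorname{ave}_{a<b}R^{ab}$. We use a loss that controls both the score and the Frobenius error, and that is also sensitive to timing.

**Definition 2.** *Fix a partition of the dates into windows $I_1,\dots,I_H$. Put $\delta_{ab,t}=R^{ab}_{\theta,t}-R^{ab}_{\theta^*,t}$ and*

$$
\ell_{ab}=\frac1n\sum_{i=1}^H\Big|\sum_{t\in I_i}\delta_{ab,t}\Big|+\frac1n\sum_{t=1}^n\delta_{ab,t}^2,\qquad \ell=\big(\operatorname{ave}_{a<b}\ell_{ab}^2\big)^{1/2}.
$$

For any partition, the triangle inequality and Jensen's inequality give

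$$
\max\Big\{\frac{\|R_\theta-R_{\theta^*}\|_F}N,\ |\operatorname{score}(R_\theta)-\operatorname{score}(R_{\theta^*})|,\ \frac1n\sum_t\frac{\|R_{\theta,t}-R_{\theta^*,t}\|_F^2}{N^2}\Big\}\le\ell.\tag{4}
$$

## 4 Posterior Concentration

Some condition on the true paths is unavoidable. Intercepts drawn independently from a normal distribution at each date cannot be distinguished from additional idiosyncratic variance, although the two give different correlations.

**Definition 3.** *For $B\ge1$ and $k\ge\log n$, the class $\Theta(B,k)$ consists of all $\theta^*$ with the following properties.*

1. *All paths and loadings take values in $[-B,B]$.*
2. *For each coefficient path $u$, some $\bar u\in[-B,B]^n$ with at most $k/\log n$ jumps satisfies $|u-\bar u|^2\le k$.*
3. *For each log-variance path $u$, some $\bar u\in[-B,B]^n$ with $\mathcal D(\bar u)\le k^3/n^2$ satisfies $|u-\bar u|^2\le k$.*

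*The latent factor strength is $\kappa=1+\|\Lambda^*\|_F^2$.*

If the variances are constant and each coefficient path has at most $J$ jumps, we can take $k=(J+1)\log n$. Hölder paths are treated in Corollary 3.

The quantity $\kappa$ is comparable to the largest eigenvalue of the true error covariance matrix, and it is at most $1+NrB^2$. Bounded $\kappa$ is the approximate factor structure of Chamberlain and Rothschild [1983], with the market as the factor. We impose no identifiability condition on $\Lambda^*$.

**Theorem 1.** *There is a constant $C$, depending only on $B$ and $r$, such that for all $n\ge3$, $N\ge2$, $\theta^*\in\Theta(B,k)$ and partitions with $H\le k$,*

$$
\mathbb E\,\ell\le C\epsilon_n,\qquad\text{where}\quad \epsilon_n=\sqrt{\frac{\kappa k}n}+\frac{Nk}n,\tag{5}
$$

*and*

$$
\mathbb E\max_{a<b}\ell_{ab}^2\le C\,\frac{Nk}n.\tag{6}
$$

The prior does not involve $k$, $\kappa$ or $B$. In the form used by CMW, the theorem has the following consequence.

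**Corollary 2.** *Fix $B$ and $r$, and let $N$, $k$ and $\theta^*\in\Theta(B,k)$ depend on $n$. For every $M_n\to\infty$,*

$$
P_*\,\Pi\Big(\frac{\|R_\theta-R_{\theta^*}\|_F}N+|\operatorname{score}(R_\theta)-\operatorname{score}(R_{\theta^*})|\ge M_n\epsilon_n\ \Big|\ X\Big)\to0.
$$

For fixed $N$, the Frobenius rate is $\sqrt{k/n}$. This is faster than $n^{-1/(2+C_\theta)}$ whenever $k=o(n^{C_\theta/(2+C_\theta)})$. For bounded $\kappa$, the normalized error keeps this rate up to $N=\sqrt{n/k}$. For arbitrary $\kappa$, (6) gives simultaneous consistency of all entries of $R_\theta$ when $Nk=o(n)$.

Local averages recover the correlation path itself.

**Corollary 3.** *Let $0<\gamma\le1$. Suppose that all true paths and loadings are bounded by $B$, that every true path satisfies $|u_t-u_s|\le B|(t-s)/n|^\gamma$, that $\kappa\le\kappa_0$, and that $N\le(n/\log n)^{\gamma/(2\gamma+1)}$. Use $H=\lceil(n/\log n)^{1/(2\gamma+1)}\rceil$ intervals whose lengths differ by at most one. Let $\widetilde R_{\theta,t}$ be the average of $R_{\theta,s}$ over the interval containing $t$. Then*

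$$
\mathbb E\,\frac1n\sum_t\operatorname{ave}_{a<b}\big|\widetilde R^{ab}_{\theta,t}-R^{ab}_{\theta^*,t}\big|\le C(B,r,\gamma,\kappa_0)\Big(\frac{\log n}n\Big)^{\gamma/(2\gamma+1)}.
$$

*The same bound holds for the mean absolute error of the path $\operatorname{score}(\widetilde R_{\theta,t})$.*

Here the window length depends on $\gamma$, but the posterior does not. The next result shows that the term $Nk/n$ describes the actual behavior of the posterior.

**Theorem 4.** *There are positive constants $C_0,c,n_0$, depending only on $r$, with the following property. Suppose that $n\ge n_0$ and that the integers $J$ and $N$ satisfy*

$$
C_0\log n\le J\le n/4,\qquad N^2J\ge n\log^3n,\qquad N\le n^{3/2}.
$$

*Then there is a $\theta^*\in\Theta(2,2J\log n)$ with constant variances, at most $2J$ jumps in each path, $\kappa=1$ and $R_{\theta^*,t}=I_N$ for all $t$, such that*

$$
P_*\,\Pi\Big(\frac{\|R_\theta-R_{\theta^*}\|_F}N\ge c\rho_n\ \Big|\ X\Big)\ge\frac1{32},\qquad
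\rho_n=\begin{cases}NJ/(n\log^2n),&NJ\le n\log n,\\ 1,&NJ>n\log n.\end{cases}
$$

The first term in (5) can be compared with lower bounds that hold for every estimator. These follow from standard arguments.

**Proposition 5.** *Let $n$ be large. For every $N\ge2$ and every possibly randomized estimator, the following hold.*

1. *For some $\theta^*\in\Theta(1,\log n)$ with constant paths and $\kappa=1$, the Frobenius error in $R_{\theta^*}$ is at least $cNn^{-1/2}$ with probability at least $1/4$.*
2. *For some $\theta^*$ with $\kappa=1$ and Hölder paths as in Corollary 3, the expected mean absolute error in the score path is at least $cn^{-\gamma/(2\gamma+1)}$.*

To combine these results, take $B=2$, bounded $\kappa$, constant variances and at most $2\lceil C_0\log n\rceil$ jumps in each coefficient path. If $N\asymp n^\delta$ with $0\le\delta<1$, the worst-case contraction rate of $\|R_\theta-R_{\theta^*}\|_F/N$ is

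$$
n^{-\min\{1/2,\ 1-\delta\}}
$$

up to logarithmic factors. Over this class the posterior is uniformly consistent if $N=o(n/\log^2n)$, and it is not if $n\le N\le n^{3/2}$.

This deterioration is specific to the joint posterior. Fitting the model separately to each pair of assets and applying (6) with $N=2$ gives entrywise estimates with $\mathbb E\ell^2\le Ck/n$ for every $N$.

The proof of Theorem 1 has three parts. First, we bound by $CNk$ the relative entropy between the true law of the data and the prior predictive law. Second, we construct bounded functions of three consecutive returns whose conditional means dominate the error in a correlation. They work for all values of the variances, betas and loadings, so no sieve is needed. These two parts give (6).

Third, prior independence across assets implies that an average pair accounts for only $Ck$ of the relative entropy. The full amount $CNk$ is needed only for the part of each statistic that involves the latent factors, and we show that this part has small variance. This gives (5).

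Theorem 4 uses the same division of relative entropy. A shift in mean shared by all assets is penalized $N$ times by the shrinkage priors, but only once if a latent factor absorbs it. When $N$ is large, the posterior uses a factor and reports spurious correlation.

## 5 Conclusion

For bounded deterministic true paths in $\Theta(B,k)$, the DSP-MFSV CAPM posterior contracts at rate $\sqrt{\kappa k/n}+Nk/n$, without truncation of the prior. In the class with logarithmically many jumps and bounded $\kappa$, the rate is minimax until $N$ is about $\sqrt n$, and consistency is lost when $N$ is about $n$. Both statements hold up to logarithms.

The results do not cover true states drawn from the model with fixed hyperparameters, since such paths are unbounded and their volatilities are too rough. We have not shown that the dependence on $\kappa$ is sharp, and we make no claim about the coverage of credible intervals. It would also be useful to know whether a prior that lets assets share their jumps removes the term $Nk/n$.

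## References

Andrew R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 1998.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Gary Chamberlain and Michael Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51, 1983.

Shounak Chattopadhyay, Anru R. Zhang, and David B. Dunson. Blessing of dimension in Bayesian inference on covariance matrices. arXiv:2404.03805, 2024.

Siddhartha Chib, Federico Nardari, and Neil Shephard. Analysis of high dimensional multivariate stochastic volatility models. *Journal of Econometrics*, 134, 2006.

Daniel A. Coulson, David S. Matteson, and Martin T. Wells. Bayesian factor models with dynamic shrinkage for time-varying correlation matrices: Applications to financial crises. Preprint.

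Luke Hardcastle, Arkaprava Roy, and Pantelis Samartsidis. Tensor decomposed factor loadings for time-varying covariance estimation and counterfactual imputation. arXiv:2612.16609, 2026.

Seongmin Kim and Jaeyong Lee. Bayesian estimation of the eigenstructure in high-dimensional approximate factor models. arXiv:2606.24652, 2026.

Subhodh Kotekal and Soumyabrata Kundu. Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424, 2023.

Daniel R. Kowal, David S. Matteson, and David Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society Series B*, 81, 2019.

Shiwei Lan, Andrew Holbrook, Gabriel A. Elias, Norbert J. Fortin, Hernando Ombao, and Babak Shahbaba. Flexible Bayesian dynamic modeling of correlation and covariance matrices. *Bayesian Analysis*, 15, 2020.

Yucong Ma and Jun S. Liu. On posterior consistency of Bayesian factor models in high dimensions. arXiv:2006.01055, 2021.

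Debdeep Pati, Anirban Bhattacharya, Natesh S. Pillai, and David Dunson. Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *The Annals of Statistics*, 42, 2014.

Richard Roll. A simple implicit measure of the effective bid-ask spread in an efficient market. *The Journal of Finance*, 39, 1984.

Lorraine Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 1965.

Viktor Todorov and George Tauchen. The realized Laplace transform of volatility. *Econometrica*, 80, 2012.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Tong Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34, 2006.

## Appendix

### Section A

This section proves Theorem 1 and its corollaries. Constants $C,c>0$ depend only on $B$ and $r$ and may change from line to line. Since $\ell_{ab}\le6$, we may assume that $n$ is large and $k\le n/2$.

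We use the chain rule and the data processing inequality for relative entropy, and its superadditivity $\mathrm{KL}(P\|\bigotimes_iQ_i)\ge\sum_i\mathrm{KL}(P_i\|Q_i)$. We also use the Donsker–Varadhan inequality (Boucheron et al. [2013], Chapter 4),

$$
E_PG\le \mathrm{KL}(P\|Q)+\log E_Qe^G,\tag{7}
$$

which holds whenever the negative part of $G$ is $P$-integrable.

**Definition 4.** *Let $Z$ consist of $\theta$ and the standard normal variables in (1), and let $\mathbb Q$ be its law when $\theta\sim\Pi$. Under $\mathbb Q$, it splits into independent blocks: $Z_M$ for the market, $Z_F$ for the latent factors, and $Z_1,\dots,Z_N$ for the assets. The block $Z_a$ contains $\alpha_a,\beta_a,\Lambda_a,\bar h_a$, their auxiliary prior variables, and $\epsilon_a$. Let $q$ and $p_*$ be the densities of $X$ under $\mathbb Q$ and $P_*$. Extend $\mathbb P$ to $Z$ by*

$$
\frac{d\mathbb P}{d\mathbb Q}=\frac{p_*(X)}{q(X)}.
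$$

*Put $K=\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(p_*\|q)$, and let $K_M$ be the relative entropy between the two marginal laws of $x$.*

Under this law, $X\sim P_*$ and $\theta$ given $X$ has the posterior distribution, as required. For a set $A$ of assets, let $K_A$ be the relative entropy between the laws of $(Z_M,(Z_a)_{a\in A})$ under $\mathbb P$ and $\mathbb Q$.

**Lemma 6.** *We have $\operatorname{ave}_aK_{\{a\}}\le K_M+K/N$ and $\operatorname{ave}_{a<b}K_{\{a,b\}}\le K_M+3K/N$.*

*Proof.* Under $\mathbb Q$, $y$ and $Z_M$ are independent given $x$. Hence $\mathbb E_{\mathbb Q}[d\mathbb P/d\mathbb Q\mid Z_M]=p_*(x)/q(x)$, which gives $K_\emptyset=K_M$. Condition on $Z_M$ and apply the chain rule and superadditivity. For any family of disjoint sets $A$, this yields

$$
\sum_A(K_A-K_M)\le K-K_M.
$$

Singletons give the first claim. For the second, average over all families of $\lfloor N/2\rfloor\ge N/3$ disjoint pairs. $\square$

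**Lemma 7.** *The following hold for large $n$.*

1. *If $\bar u,\bar v\in[-B,B]^n$ have at most $J$ jumps each, then*
$$\Pi\big(\|\alpha_a-\bar u\|_\infty\le1/n,\ \|\beta_a-\bar v\|_\infty\le1/n\big)\ge n^{-C(J+1)}.$$
2. *If $\lambda\in[-B,B]^r$, then $\Pi(\|\Lambda_a-\lambda\|_\infty\le1/n)\ge n^{-C}$.*
3. *Let $\|\bar u\|_\infty\le\sqrt n$ and $1/n\le s\le1/2$. A log-variance path $h$ and its hyperparameters admit a law whose relative entropy from the prior is at most $C\{\log n+ns+\mathcal D(\bar u)/s^2\}$, and under which each $h_t-\bar u_t$ is a mixture of centered normal variables with variances at most $4s$.*

*Proof.* For part 1, condition on $\tau_{a,0}\in[n^{-1/2},2n^{-1/2}]$, an event of constant probability. Given $\tau_{a,0}$, the two paths are independent, so it suffices to treat one. Require $\mu\in[-12\log n-1,-12\log n]$ and $|\phi|\le1/n$. These events have probabilities at least $cn^{-11/2}$ and $c/n$.

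Let $S$ consist of date 1 and the jump dates of $\bar u$. Require $|\eta_t|\le4\log n$ for $t\notin S$, and $\eta_t\in[-\mu,1-\mu]$ for $t\in S$. The density of $\eta_t$ lies between $e^{-|\eta|/2}/(2\pi)$ and $e^{-|\eta|/2}/\pi$. These requirements therefore have probability at least $(1-2n^{-2})^n(cn^{-6})^{J+1}$.

They imply $|g_t-\mu|\le24\log n+4$, and hence $|\phi(g_{t-1}-\mu)|\le1$. Thus $g_t\le1-8\log n$ off $S$ and $g_t\in[-1,2]$ on $S$. Put $\bar u_0=0$. Given $g$, an increment of the path is within $n^{-2}$ of $\bar u_t-\bar u_{t-1}$ with probability at least $1-en^{-4}$ off $S$, and at least $cn^{-2}$ on $S$. These events are independent and together give uniform error at most $1/n$. Multiplying the probabilities proves part 1.

For part 2, restricting $\lambda_a^2$ and all $\tau_{aj}^2$ to $[1,2]$ shows that the density of $\Lambda_a$ is bounded below on $[-B-1,B+1]^r$.

For part 3, draw the hyperparameters from the prior conditioned on

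$$
|\mu|\le1,\qquad n^{-3}\le1-\phi\le2n^{-3},\qquad s\le\sigma\le2s.
$$

This event has probability at least $n^{-C}$, so it contributes at most $C\log n$ to the relative entropy. Put $h=\bar u+w$, where $w$ is the stationary centered Gaussian AR(1) process with persistence $1-s$ and innovation variance $\sigma^2$. The variance of $w_t$ lies in $[s/2,4s]$. The conditional prior variance of $h_1$ lies in $[n/4,n^3]$, so date 1 contributes at most $C\log n$.

At each later date, both transition laws are normal with variance $\sigma^2$. Their means differ by

$$
(\bar u_t-\bar u_{t-1})+(1-\phi)(\bar u_{t-1}-\mu)+(1-\phi-s)w_{t-1}.
$$

Since $|1-\phi-s|\le s$, these dates contribute at most $Cs^{-2}\{\mathcal D(\bar u)+n^{-4}+ns^3\}$ in total. $\square$

**Proposition 8.** *If $\theta^*\in\Theta(B,k)$, then $K\le CNk$ and $K_M\le Ck$.*

*Proof.* Let $\mathcal L_\theta$ be the law of $(f,X)$ under (1). For any law $\nu$ of $\theta$, and any law $\mathcal L$ of $(f,X)$ under which $X\sim P_*$, data processing gives

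$$
K\le \mathrm{KL}(\nu\|\Pi)+\int \mathrm{KL}(\mathcal L\|\mathcal L_\theta)\,d\nu(\theta).\tag{8}
$$

Write $\mathrm{kl}(z)=(e^{-z}-1+z)/2=\mathrm{KL}(N(0,1)\|N(0,e^z))$. Suppose that under $\mathcal L$ the $x_t$ and $f_{j,t}$ are independent and that, given them, the $y_{a,t}$ are independent $N(m_{a,t},e^{\bar h^*_{a,t}})$. Then

$$
\begin{aligned}
\mathrm{KL}(\mathcal L\|\mathcal L_\theta)={}&\sum_t\mathrm{kl}(h_{M,t}-h^*_{M,t})+\sum_{a,t}\mathrm{kl}(\bar h_{a,t}-\bar h^*_{a,t})+\sum_{j,t}\mathrm{KL}\big(\mathcal L(f_{j,t})\,\|\,N(0,e^{\tilde h_{j,t}})\big)\\
&+\frac12\sum_{a,t}e^{-\bar h_{a,t}}E_{\mathcal L}(m_{a,t}-\alpha_{a,t}-\beta_{a,t}x_t-\Lambda_a'f_t)^2.
\end{aligned}\tag{9}
$$

For a normal mixture $w$ as in Lemma 7(3), the normal moment generating function gives

$$
E\,\mathrm{kl}(z+w)\le \mathrm{kl}(z)+2se^{-z},\qquad Ee^{-w}\le e.\tag{10}
$$

Take $\mathcal L=\mathcal L_{\theta^*}$, and use the approximating paths of Definition 3. Let $\nu$ be the product of the priors conditioned on the events in Lemma 7(1) and 7(2), with $\lambda=\Lambda_a^*$, and of the laws in Lemma 7(3), with $s=k/n$. Each factor has relative entropy at most $Ck$, so $\mathrm{KL}(\nu\|\Pi)\le CNk$.

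We have $\mathrm{kl}(z)\le Cz^2$ for $|z|\le2B$. By (10), each log-variance path therefore contributes at most $C(k+ns)\le Ck$ to the integral of the first line of (9). Each asset contributes at most $C(k+1/n)$ to the second line. Hence $K\le CNk$. The same argument applied to $x$ alone gives $K_M\le Ck$. $\square$

Let $\mathcal G$ be the $\sigma$-algebra generated by $\beta$, $\Lambda$, all log-variance paths, and the processes $g$ that govern the intercepts in (2). Every $R_{\theta,t}$ is $\mathcal G$-measurable. For $a<b$ and $2\le t\le n-1$, put

$$
W_{ab,t}=(y_{a,t}-y_{a,t-1},\ y_{b,t}-y_{b,t-1},\ y_{a,t}-y_{a,t+1},\ y_{b,t}-y_{b,t+1})'.
$$

As $t$ ranges over a residue class modulo 3, these vectors are independent under $P_*$. They are also independent under $\mathbb Q(\cdot\mid\mathcal G)$, because they involve disjoint sets of noise variables and intercept increments.

**Lemma 9.** *Let $\theta^*\in\Theta(B,k)$. There are nonrandom functions $\psi^{\pm}_{ab,t}:\mathbb R^4\to\mathbb R$, bounded by $C$ and $C$-Lipschitz, such that*

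$$
\mathbb E_{\mathbb Q}[\psi^\pm_{ab,t}(W_{ab,t})\mid\mathcal G]\ge\pm\delta_{ab,t}+\delta_{ab,t}^2,\qquad \sum_t\max_\pm\big|E_{P_*}\psi^\pm_{ab,t}(W_{ab,t})\big|\le Ck.
$$

*Proof.* Drop the subscripts. Under $\mathbb Q(\cdot\mid\mathcal G)$, the intercept increments are independent centered normal variables. They are independent of the vectors $y_t-\alpha_t$, which are independent $N(0,\Sigma_t)$. Hence $W\sim N(0,\Gamma)$, where

$$
\Gamma_{13}=\Sigma_t^{aa},\qquad\Gamma_{24}=\Sigma_t^{bb},\qquad\Gamma_{14}=\Sigma_t^{ab}.
$$

Under $P_*$, we have $W\sim N(m,\Gamma^*)$. The same identities hold for $\Gamma^*$ and $\Sigma_t^*$, and $m$ consists of true intercept increments.

Let $u$ range over the seven vectors $e_1,\dots,e_4$, $e_1+e_3$, $e_2+e_4$ and $e_1+e_4$. Put $\chi_u=\exp(-u'\Gamma u/2)$, and define $\chi^*_u$ in the same way from $\Gamma^*$. For the three entries above,

$$
\Gamma_{ij}=\log(\chi_{e_i}\chi_{e_j}/\chi_{e_i+e_j}).
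$$

Thus $R^{ab}_{\theta,t}=\Gamma_{14}/\sqrt{\Gamma_{13}\Gamma_{24}}=F(\chi)$ for a fixed function $F$, and $R^{ab}_{\theta^*,t}=F(\chi^*)$.

Since $\theta^*$ is bounded, all $\chi_u^*$ and both $\Gamma^*_{13}$ and $\Gamma^*_{24}$ are at least $c$. So $F$ has first and second derivatives bounded by $C$ on a ball of fixed radius around $\chi^*$. On that ball, Taylor's theorem gives

$$
\big|\delta-\nabla F(\chi^*)'(\chi-\chi^*)\big|+\delta^2\le C'|\chi-\chi^*|^2.\tag{11}
$$

Outside the ball, the left side is bounded, because $|\delta|\le2$ and $\chi\in[0,1]^7$. After enlarging $C'$, inequality (11) therefore holds for every $\theta$.

Define

$$
\psi^\pm(w)=\pm\sum_u\partial_uF(\chi^*)\{\cos(u'w)-\chi_u^*\}+C'\sum_u\{\cos(\sqrt2\,u'w)-2\chi_u^*\cos(u'w)+(\chi_u^*)^2\}.
$$

Under $N(0,\Gamma)$, the variables $\cos(u'W)$ and $\cos(\sqrt2\,u'W)$ have means $\chi_u$ and $\chi_u^2$. The mean of $\psi^\pm(W)$ is thus $\pm\nabla F(\chi^*)'(\chi-\chi^*)+C'|\chi-\chi^*|^2$. Together with (11), this proves the first claim.

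Under $P_*$, the two means are $\chi_u^*\cos(u'm)$ and $(\chi_u^*)^2\cos(\sqrt2\,u'm)$, so $|E_{P_*}\psi^\pm(W)|\le C|m|^2$. The sum over $t$ is at most $C\{\mathcal D(\alpha_a^*)+\mathcal D(\alpha_b^*)\}$. Finally, Definition 3 gives $\mathcal D(\alpha_a^*)\le2\mathcal D(\bar u)+8|\alpha^*_a-\bar u|^2\le Ck$. $\square$

**Lemma 10.** *Let $Q$ be a probability measure and $\mathcal F$ a $\sigma$-algebra. For each $i\le m$, let $(G_{i,t})_{t\le n}$ be bounded by $A$ and conditionally independent given $\mathcal F$ within each residue class modulo 3. Put*

$$
S_i=\sum_t\big(G_{i,t}-E_Q[G_{i,t}\mid\mathcal F]\big),\qquad V_i=\sum_tE_Q[G_{i,t}^2\mid\mathcal F].
$$

*There is a function $\zeta\ge0$ of $(S_i,V_i)_{i\le m}$ such that $E_Qe^{\zeta/2}\le7m$ and, for all $i$,*

$$
|S_i|\le C_A\min\{\sqrt{V_i\zeta}+\zeta,\ \sqrt{n\zeta}\}.
$$

*Proof.* Bernstein's inequality, applied conditionally within each residue class, gives

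$$
Q\big(|S_i|>3\sqrt{2V_iz}+4Az\big)\le6e^{-z}.
$$

Let $\zeta$ be the smallest $z\ge0$ for which none of these $m$ events occurs. Then $Q(\zeta>z)\le6me^{-z}$, and integration gives $E_Qe^{\zeta/2}\le1+6m$. The first bound on $S_i$ holds by definition. The second follows from $V_i\le A^2n$ if $\zeta\le n$, and from $|S_i|\le2An$ otherwise. $\square$

Let $v_{a,t}=\sum_j\Lambda_{aj}^2e^{\tilde h_{j,t}}$ be the variance that $\theta$ attributes to the latent factors.

**Lemma 11.** *If $\theta^*\in\Theta(B,k)$, then $U=N^{-1}\sum_{a,t}\min(1,v_{a,t})$ satisfies*

$$
\mathbb EU\le C(K+1+\kappa n/N).
$$

*Proof.* Fix $j$. Put $w=\Lambda_{\cdot j}/|\Lambda_{\cdot j}|$, $\lambda_{j,t}=|\Lambda_{\cdot j}|^2e^{\tilde h_{j,t}}$ and $z_t=y_t-\alpha_t^*-\beta_t^*x_t$. Under $\mathbb Q$, condition on all of $Z$ except $(\xi_{j,t})_t$. The variables $w'z_t$ are then independent and normal with variances $\lambda_{j,t}$.

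A normal variable $Y$ with variance $\lambda$ and any mean satisfies $Ee^{-Y^2/(2N)}\le(1+\lambda/N)^{-1/2}$. Hence

$$
\mathbb E_{\mathbb Q}\exp\Big\{\frac12\sum_t\log\Big(1+\frac{\lambda_{j,t}}N\Big)-\frac1{2N}\sum_t(w'z_t)^2\Big\}\le1.
$$

By (7),

$$
\mathbb E\sum_t\log(1+\lambda_{j,t}/N)\le2K+N^{-1}E_{P_*}\|(z_1,\dots,z_n)\|_{\rm op}^2.
$$

Under $P_*$, the last matrix is the sum of a factor part and an idiosyncratic part. The factor part has expected squared Frobenius norm at most $e^Bn\kappa$. The idiosyncratic part has independent centered normal entries with variances at most $e^B$. Its operator norm exceeds $C(\sqrt n+\sqrt N+z)$ with probability at most $2e^{-z^2}$ (Vershynin [2018], Theorem 4.4.5). The last expectation is therefore at most $C(\kappa n+N)$.

Concavity gives

$$
U\le\sum_{j,t}\min(1,\lambda_{j,t}/N)\le2\sum_{j,t}\log(1+\lambda_{j,t}/N),
$$

and summing over $j$ completes the proof. $\square$

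*Proof of Theorem 1.* For $s\in\{+,-\}^H$, let $\psi^s_{ab,t}$ be the function in Lemma 9 with the sign that $s$ assigns to the window containing $t$. With sums over $2\le t\le n-1$, define

$$
T_{ab}=\max_s\Big|\sum_t\psi^s_{ab,t}(W_{ab,t})\Big|,\qquad
S_{ab}=\max_s\Big|\sum_t\big\{\psi^s_{ab,t}(W_{ab,t})-\mathbb E_{\mathbb Q}[\psi^s_{ab,t}(W_{ab,t})\mid\mathcal G]\big\}\Big|.
$$

Choose the signs of the window sums in Definition 2 and apply Lemma 9. Since dates 1 and $n$ contribute a bounded amount,

$$
n\ell_{ab}\le C+T_{ab}+S_{ab}.\tag{12}
$$

The variable $T_{ab}$ depends only on the data. Apply Lemma 10 under $P_*$ with the trivial $\sigma$-algebra, first to one pair and then to all pairs. Using Jensen's inequality, the second claim of Lemma 9 and $H\le k\le n$, we obtain

$$
\mathbb ET_{ab}^2\le C(nH+k^2)\le Cnk,\qquad\mathbb E\max_{a<b}T_{ab}^2\le Cn(k+\log N).\tag{13}
$$

Next apply Lemma 10 under $\mathbb Q$, given $\mathcal G$, to all pairs and sign vectors. There are at most $N^22^H$ sums, so (7) and Proposition 8 give

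$$
\mathbb E\zeta\le2K+2\log(7N^22^H)\le CNk.\tag{14}
$$

Thus $\mathbb E\max_{a<b}S_{ab}^2\le CnNk$. Together with (12) and (13), this proves (6).

To prove (5), put $y^\circ_{a,t}=y_{a,t}-\Lambda_a'f_t$, and form $W^\circ_{ab,t}$ from $y^\circ$ as $W_{ab,t}$ is formed from $y$. Split each summand as

$$
\psi(W)=\psi(W^\circ)+\{\psi(W)-\psi(W^\circ)\}.
$$

Then $S_{ab}\le S^\circ_{ab}+S'_{ab}$, where $S^\circ_{ab}$ and $S'_{ab}$ are the maximal centered sums of the two parts. Both parts satisfy the independence condition of Lemma 10.

The variables $\psi(W^\circ_{ab,t})$ and their conditional moments given $\mathcal G$ depend only on $(Z_M,Z_a,Z_b)$. Apply Lemma 10 to this single pair, and apply (7) to the laws of these three blocks. This gives $\mathbb E(S_{ab}^\circ)^2\le Cn(K_{\{a,b\}}+H)$. By Lemma 6 and Proposition 8,

$$
\operatorname{ave}_{a<b}\mathbb E(S^\circ_{ab})^2\le Cnk.\tag{15}
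$$

For the second part, $|\psi(W)-\psi(W^\circ)|\le C\min(1,|W-W^\circ|)$, and

$$
\mathbb E_{\mathbb Q}\big[|W_{ab,t}-W_{ab,t}^\circ|^2\mid\mathcal G\big]=\sum_{i\in\{a,b\}}(v_{i,t-1}+2v_{i,t}+v_{i,t+1}).
$$

The quantity $V$ in Lemma 10 is therefore at most $C\sum_t\{\min(1,v_{a,t})+\min(1,v_{b,t})\}$. The average of this bound over pairs is at most $CU$.

Apply Lemma 10 to all pairs and signs at once. The resulting $\zeta$ satisfies (14). By the Cauchy–Schwarz inequality and Lemma 11,

$$
\begin{aligned}
\mathbb E\big\{\operatorname{ave}_{a<b}(S'_{ab})^2\big\}^{1/2}&\le C\,\mathbb E(\sqrt{U\zeta}+\zeta)\\
&\le C\sqrt{(Nk+\kappa n/N)Nk}+CNk\le C(\sqrt{\kappa nk}+Nk).
\end{aligned}\tag{16}
$$

Take the root mean square of (12) over pairs, and use Minkowski's inequality with (13), (15) and (16). This gives (5). $\square$

*Proof of Corollary 2.* Take $H=1$, and combine (4) and (5) with Markov's inequality. $\square$

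*Proof of Corollary 3.* Constants may now also depend on $\gamma$ and $\kappa_0$. Note that $nH^{-2\gamma}\le H\log n$.

A coefficient path has an approximation that is constant on each interval, with fewer than $H$ jumps and squared error at most $CnH^{-2\gamma}$. For a log-variance path, interpolate linearly between knots whose spacing is of order $n/H$. The squared error is again at most $CnH^{-2\gamma}$, and the roughness is at most

$$
CH^{2-2\gamma}/n\le CH^3\log n/n^2.
$$

Hence $\theta^*\in\Theta(B,k)$ with $k=C'H\log n$ for a large enough constant $C'$. The conditions on $N$ and $\kappa$ then give $\epsilon_n\le C(\log n/n)^{\gamma/(2\gamma+1)}$.

Each true correlation is a Lipschitz function of the bounded true states, so it varies by at most $CH^{-\gamma}$ on an interval. Therefore

$$
\frac1n\sum_t|\widetilde R^{ab}_{\theta,t}-R^{ab}_{\theta^*,t}|\le\ell_{ab}+CH^{-\gamma}.
$$

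Average over pairs and apply (5). The claim for the score follows from the triangle inequality. $\square$

### Section B

This section proves the lower bounds.

*Proof of Theorem 4.* The constant $C_0\ge4$ is chosen in Step 1, and $n$ is large in terms of $C_0$ and $r$. Put

$$
m=\Big\lfloor\min\Big\{\frac N{C_0\log n},\frac n{4J}\Big\}\Big\rfloor,\qquad L=2Jm.
$$

The assumptions imply $N\ge2\log^{3/2}n$ and $NJ\ge\sqrt n\log^2n$. Hence $m\ge1$ and

$$
\frac{\sqrt n\log n}{C_0}\le\min\Big\{\frac{NJ}{C_0\log n},\frac n4\Big\}\le L\le\min\Big\{\frac{2NJ}{C_0\log n},\frac n2\Big\}.\tag{17}
$$

Set all true betas, loadings and log-variances to zero. Give every asset the same intercept $\alpha^*_t$. It alternates between $2$ and $-2$ on the first $2J$ blocks of $m$ dates, and it is zero after date $L$. This $\theta^*$ lies in the stated class and has $R_{\theta^*,t}=I_N$.

**Step 1: the relative entropy is small.** We apply (8) with a latent factor in place of the common intercept. Under $\nu$, use Lemma 7(1) and 7(2) to keep $\alpha_a$ and $\beta_a$ within $1/n$ of zero, and $\Lambda_a$ within $1/n$ of $(1,0,\dots,0)'$. For $\tilde h_1$, use Lemma 7(3) with

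$$
s=L/n,\qquad\bar u_t=-\log(Nn)\min\{1,(t-L)_+/L\}.
$$

For all other log-variance paths, use $s=1/n$ and the zero path. By (17), $\mathcal D(\bar u)/s^2=n^2\log^2(Nn)/L^3\le L$ for large $n$. Thus $\mathrm{KL}(\nu\|\Pi)\le C(N\log n+L)$.

Under $\mathcal L$, let the $f_{j,t}$ be independent of one another and of $X$. Take $f_{1,t}\sim N(\alpha_t^*,b_t)$ with $b_t=\min(e^{\bar u_t},1/N)$, and let the other factors be standard normal. Then $m_{a,t}=\alpha_t^*$ in (9). By (10), the terms of (9) have the following $\nu$-integrals.

- The log-variance paths other than $\tilde h_1$ contribute at most $CN$.
- The second line contributes at most $CN\sum_t(b_t+n^{-2})\le C(L+N)$, because $b_t=1/(Nn)$ for $t>2L$.
- The first factor contributes the integral of $\sum_t\{\mathrm{kl}(\tilde h_{1,t}-\log b_t)+\frac12(\alpha^*_t)^2e^{-\tilde h_{1,t}}\}$. Here $\bar u_t-\log b_t$ lies in $[0,\log N]$ and vanishes for $t>2L$. Also $\bar u_t=0$ whenever $\alpha_t^*\ne0$. The contribution is therefore at most $CL\log n$.

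Consequently $K\le C_1(N+L)\log n$, and the same argument for $x$ alone gives $K_M\le C_1\log n$. Here $C_1\ge1$ depends only on $r$. Choose $C_0=200C_1$. Lemma 6 and (17) give

$$
\operatorname{ave}_aK_{\{a\}}\le2C_1\log n+\frac{2C_1J}{C_0}\le\frac J{50},\qquad K+L\le CNJ.\tag{18}
$$

**Step 2: the posterior must use the latent factors.** Recall that $y^\circ_{a,t}=y_{a,t}-\Lambda_a'f_t$ is a function of $(Z_M,Z_a)$. Fix an asset $a$ and an offset $1\le i\le m$. Let $G_{a,i}$ count the dates $t\in\{i,i+2m,\dots,i+2(J-1)m\}$ at which $y^\circ_{a,t}y^\circ_{a,t+m}<0$.

Under $\mathbb Q$, condition on $\mathcal G$, on all noise variables before date $t$, and on the intercepts up to date $t$. Then $y^\circ_{a,t}$ and $y^\circ_{a,t+m}$ are independent normal variables with the same mean $\alpha_{a,t}$. They have the sign of this mean with probabilities $p,p'\ge1/2$. Their signs therefore differ with probability

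$$
\tfrac12-2(p-\tfrac12)(p'-\tfrac12)\le\tfrac12.
$$

The earlier terms of $G_{a,i}$ are determined by the conditioning variables. Iterating,

$$
\mathbb E_{\mathbb Q}e^{0.4G_{a,i}}\le\{(1+e^{0.4})/2\}^J\le e^{0.22J}.
$$

By (7) for the blocks $(Z_M,Z_a)$, and by (18), we get $\operatorname{ave}_a\mathbb EG_{a,i}\le0.6J$.

In contrast, under $\mathbb P$ the observed returns $y_{a,t}$ and $y_{a,t+m}$ have opposite signs with probability at least $\Phi(2)^2>0.95$, where $\Phi$ is the standard normal distribution function. If they do and the pair from $y^\circ$ does not, then $yy^\circ\le0$ at one of the two dates. As $i$ varies, these pairs partition the first $L$ dates. Therefore

$$
\operatorname{ave}_a\sum_{t\le L}\mathbb P(y_{a,t}y^\circ_{a,t}\le0)\ge0.35\,L/2=0.175L.\tag{19}
$$

Put $s_{a,t}^2=\beta_{a,t}^2e^{h_{M,t}}+e^{\bar h_{a,t}}$. Under $\mathbb Q$ and given $\theta$, the $y^\circ_{a,t}$ are independent over $t$ and normal with variances $s_{a,t}^2$. Each event $|y^\circ_{a,t}|\le s_{a,t}/50$ thus has conditional probability at most $1/50$. Apply (7) to the number of these events, again for the blocks $(Z_M,Z_a)$. Since $J\le L/2$,

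$$
\operatorname{ave}_a\sum_{t\le L}\mathbb P(|y^\circ_{a,t}|\le s_{a,t}/50)\le\frac{(e-1)L}{50}+\frac J{50}\le0.05L.\tag{20}
$$

If $y_{a,t}y^\circ_{a,t}\le0$, then $|\Lambda_a'f_t|\ge|y^\circ_{a,t}|$. Let $p_t$ be the fraction of assets with $|\Lambda_a'f_t|\ge s_{a,t}/50$. By (19) and (20), $\mathbb E\sum_{t\le L}p_t\ge L/8$. This sum is at most $L$, so

$$
\mathbb P\Big(\sum_{t\le L}p_t\ge L/16\Big)\ge\frac1{16}.\tag{21}
$$

**Step 3: the standardized factors are not too large.** Let $\Xi=\sum_{t\le L}(1+|\xi_t|^2)$. Since $\mathbb E_{\mathbb Q}e^{\xi_{j,t}^2/4}=\sqrt2$, inequalities (7) and (18) give $\mathbb E\Xi\le C(K+L)\le CNJ$.

For a second bound, let $\mu_j$ be the mean parameter of $\tilde h_j$. Replace the coordinates $(\tilde h_j,\xi_j)$ of $Z$ by $(\tilde h_j-\mu_j,f_j)$, and condition on every coordinate except $\mu_j$. The data are then determined, so $\mu_j$ has the same conditional law under $\mathbb P$ and $\mathbb Q$. The centered path $\tilde h_j-\mu_j$ is independent of $\mu_j$ under the prior. The conditional density is therefore proportional to

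$$
\exp\{-\mu^2/20-n\mu/2-Ae^{-\mu}/2\},\qquad A=\sum_tf_{j,t}^2e^{-(\tilde h_{j,t}-\mu_j)}.
$$

The derivative of this density integrates to zero, and $Ae^{-\mu_j}=\sum_t\xi_{j,t}^2$. Hence

$$
\mathbb E\sum_{t\le n}\xi_{j,t}^2=n+\mathbb E\mu_j/5.
$$

Applying (7) to $\mu_j^2/40$ gives $\mathbb E\mu_j^2\le40(K+1)$. Since $K\le Cn^{3/2}\log n$, it follows that $\mathbb E\Xi\le Cn$. Combining the two bounds with Markov's inequality,

$$
\mathbb P\big(\Xi>C\min\{n,NJ\}\big)\le\frac1{32}.\tag{22}
$$

**Step 4: the factors produce correlation.** We have $\Sigma_t^{aa}=s_{a,t}^2+v_{a,t}$ and $|\Lambda_a'f_t|^2\le v_{a,t}|\xi_t|^2$. Every asset counted in $p_t$ therefore satisfies

$$
\frac{v_{a,t}}{\Sigma_t^{aa}}\ge\frac1{2500(1+|\xi_t|^2)}.
$$

Let $w_j\in\{-1,1\}^N$ be the vector of signs of $\Lambda_{\cdot j}$, which does not depend on $t$. Since $\Sigma_t\succeq e^{\tilde h_{j,t}}\Lambda_{\cdot j}\Lambda_{\cdot j}'$,

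$$
\sum_jw_j'R_{\theta,t}w_j\ge\sum_j\Big(\sum_a\frac{|\Lambda_{aj}|e^{\tilde h_{j,t}/2}}{\sqrt{\Sigma_t^{aa}}}\Big)^2\ge\frac1r\Big(\sum_a\sqrt{\frac{v_{a,t}}{\Sigma_t^{aa}}}\Big)^2\ge\frac{N^2p_t^2}{2500\,r(1+|\xi_t|^2)}.
$$

Average over $t$, discard the nonnegative terms with $t>L$, and apply the Cauchy–Schwarz inequality. Because $w_j'R_\theta w_j\le N+N\|R_\theta-I_N\|_F$, we obtain

$$
\frac{\|R_\theta-I_N\|_F}N\ge\frac{(\sum_{t\le L}p_t)^2}{2500\,r^2n\,\Xi}-\frac1N.
$$

By (21) and (22), with $\mathbb P$-probability at least $1/32$ the right side is at least

$$
\frac{cL^2}{n\min\{n,NJ\}}-\frac1N.
$$

If $NJ\le n\log n$, then (17) gives $L\ge NJ/(C_0\log n)$. The first term is then at least $cNJ/(n\log^2n)$, and $NJ/(n\log^2n)\ge(\log n)/N$ by assumption. If $NJ>n\log n$, then $L\ge n/C_0$ and the first term is at least $c$. In both cases $1/N$ is negligible for large $n$, which proves the theorem. $\square$

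*Proof of Proposition 5.* Set all betas to one, and set all loadings and all other paths except $h_M$ to zero. Every off-diagonal correlation at date $t$ is then $e^{h_{M,t}}/(1+e^{h_{M,t}})$. The conditional law of $y$ given $x$ does not depend on $h_M$.

For part 1, compare $h_M\equiv0$ with $h_M\equiv n^{-1/2}$. The relative entropy is $n\,\mathrm{kl}(n^{-1/2})\le1/4$, so Pinsker's inequality bounds the total variation distance by $1/2$. Any test between the two therefore errs with probability at least $1/4$ under one of them. The two correlation matrices are at Frobenius distance at least $cNn^{-1/2}$, and the claim follows.

For part 2, let $m=\lceil n^{1/(2\gamma+1)}\rceil$ and $\varphi(z)=\min(z,1-z)_+$. For $s\in\{-1,1\}^m$, put

$$
h_{M,t}=\frac{m^{-\gamma}}{10}\sum_{i=1}^ms_i\,\varphi(mt/n-i+1).
$$

These paths satisfy the Hölder condition. Changing one sign gives relative entropy at most $(n/m+1)m^{-2\gamma}/100\le1/50$. For large $n$, it changes the score path by at least $cm^{-\gamma-1}$ in mean absolute distance, and only on the corresponding block.

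Take $s$ uniformly distributed and apply the two-point bound to each block, as in Assouad's lemma. The average risk is then at least $c\,m\cdot m^{-\gamma-1}\ge c'n^{-\gamma/(2\gamma+1)}$. $\square$
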